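# Sparse SARMA: Sharp Limits of $\ell_1$-Penalized Orthonormal Loadings under Every Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse low-Tucker-rank (SLTR) estimator of the scalable ARMA model was proposed for a dimension $N$ that may be exponential in the sample size $T$. We determine how small the error of its global minimizers can be when the penalty level is chosen with knowledge of the truth. Orders and ranks are fixed. The lower bounds take equal response and predictor ranks, loadings with $2\le k\le cN$ nonzero entries, and a signal below a small constant.

Suppose first that no threshold is imposed on the loadings and that $\sqrt{kN}/T$ is small. With one factor, the squared error at the worst signal strength is of exact order $\sqrt{kN}/T$, whereas the minimax rate is $k\log(eN/k)/T$. With several factors of fixed leading strength, we find the exact rate as a function of the spectral gap. Without a gap it is $\sqrt{k/T}$, up to a logarithm, for $\sqrt{kT}\le N\le T$. Moreover, for one factor of fixed strength and a vanishing minimax rate, some tuning is consistent if and only if $kN/T^2\to0$.

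For one factor we also determine the effect of a threshold. For strong, separated factors, we improve the known squared-error bound by a factor of $k$.

*MSC2020 subject classifications*: Primary 62M10; secondary 62J07, 62C20

## 1 Introduction

Consider observations $y_1,\dots,y_T\in\mathbb R^N$ from the infinite-order autoregression
$$
y_t=\sum_{j\ge1}A_jy_{t-j}+\varepsilon_t,\qquad \mathcal A=\mathcal S\times_1U_1\times_2U_2\times_3L(\omega). \tag{1.1}
$$
Here $\mathcal A$ stacks the $A_j$, the orthonormal matrices $U_1,U_2$ are the response and predictor loadings, and $L(\omega)$ describes the decay across lags. This is the scalable ARMA (SARMA) model of Huang, Li and Zheng (2024), cited below as HLZ. For loadings with at most $k$ nonzero entries per column, their SLTR estimator minimizes
$$
Q_\lambda=\frac1T\sum_{t=1}^T\Big\|y_t-\sum_{j<t}A_jy_{t-j}\Big\|_2^2+\lambda\big(\|U_1\|_1+\|U_2\|_1\big) \tag{1.2}
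$$
subject to row-orthogonality of the core $\mathcal S$. We have divided the loss by $T$, which only rescales $\lambda$.

Theorem 4 of HLZ bounds the squared error by a multiple of $k^2\log N/T$. It assumes a spectral gap, and it restricts the minimization to loadings whose nonzero entries have squares above a threshold $\underline u$. The threshold appears neither in their definition of the estimator nor in their algorithm. One may therefore hope to reduce $k^2$ to $k$ and to drop both conditions.

This paper shows that the first improvement is possible for strong, separated factors, while dropping either condition has a polynomial cost that no choice of $\lambda$ avoids. The table gives exact orders when there is no threshold and $\sqrt{kN}/T$ is small. The SLTR entries are the best-tuned error plus the minimax rate. Section 3 gives the full conditions.

| Setting | Squared error |
|---|---|
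| Minimax rate | $k\log(eN/k)/T$ |
| SLTR, one factor of fixed strength | $k\log(eN/k)/T+kN/T^2$ |
| SLTR, one factor of worst strength | $\sqrt{kN}/T$ |
| SLTR, several factors, no gap | $\min\big\{N/T,\ \sqrt{k\log(e+N/\sqrt{kT})/T}+\sqrt{kN}/T\big\}$ |

The cause is that the penalty ignores the size of the core. A dense unit vector fitted to noise lowers the loss by about $N/T$ and costs only $\lambda\sqrt N$, so $\lambda$ must be at least of order $\sqrt N/T$. But the penalty also rewards moving the true loadings towards a sparser frame. Such a move changes the fit very little when a factor is weak or two singular values are close.

Penalties on orthonormal Tucker factors were used for finite-order autoregressions by Wang et al. (2022). Uematsu et al. (2019) weight the penalty by the singular values, and argue informally that unweighted singular vectors should not be penalized. Both papers prove upper bounds under threshold and gap conditions. Minimax rates for related sparse low-rank problems are due to Yang, Ma and Buja (2016), Zhang and Han (2019), and Ma, Ma and Sun (2020). These rates do not show what (1.2) can achieve.

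The closest lower bounds for particular procedures are those of Oymak et al. (2015), for combinations of convex norms, and Zhang, Wainwright and Jordan (2017), who obtain slow rates for local minima of separable penalties under a badly conditioned design. Our bounds concern global minima under a well-conditioned Gaussian design. We know of no earlier lower bound for (1.2) beyond the minimax rate.

Section 2 fixes the model and the estimator. Section 3 states the bounds, Section 4 constructs the examples behind them, and Section 5 concludes. All proofs are in the supplement.

### 1.1 Notations

The norm $\|\cdot\|_1$ is entrywise, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_l$ is the $l$th largest singular value. We write $\mathcal G_{(i)}$ for the mode-$i$ unfolding, $e_i$ for a coordinate vector, and a prime for transposition. True values carry an asterisk. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the orders, the ranks and the numbers $\bar\rho,\kappa$ below. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large. We read $x/0$ as $\infty$.

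## 2 Model and estimator

### 2.1 General formulation

Fix ranks $R_1,R_2$ and orders $(p,r,s)$ with $d=p+r+2s\ge1$. Let $G_1,\dots,G_d$ be the slices of $\mathcal G=\mathcal S\times_1U_1\times_2U_2$. In (1.1), $A_j=G_j$ for $j\le p$, and for $j\ge1$,
$$
A_{p+j}=\sum_{l=1}^r\rho_l^jG_{p+l}+\sum_{l=1}^s\gamma_l^j\big\{\cos(j\vartheta_l)G_{p+r+2l-1}+\sin(j\vartheta_l)G_{p+r+2l}\big\}.
$$
The vector $\omega$ collects the real numbers $\rho_l$, $\gamma_l>0$ and $\vartheta_l\in(0,\pi)$. Its *roots* are the $q=r+2s$ numbers $\rho_l$ and $\gamma_le^{\pm i\vartheta_l}$. It ranges over a set $\Omega$ on which all roots have modulus at most $\bar\rho<1$. Fix $\kappa\ge2d$.

**Assumption 1 (Innovations and roots).** (i) $\varepsilon_t=\Sigma^{1/2}\xi_t$, where the $\xi_t$ are i.i.d. with independent standardized entries of sub-Gaussian norm at most $\kappa$. (ii) The process $y_t$ is a stationary causal linear filter of $\varepsilon_t$. The eigenvalues of $\Sigma$, and of $2\pi$ times the spectral density of $y_t$, lie in $[1/\kappa,\kappa]$. (iii) The true roots are at least $1/\kappa$ from zero and from each other.

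We assume that $\Omega$ contains a point satisfying (iii). Fitted roots need not be separated.

### 2.2 Sparse low-Tucker-rank estimator

Let $\underline u\in[0,1]$. A point $\theta=(\omega,\mathcal S,U_1,U_2)$ is *feasible* if $\omega\in\Omega$ and, for $i=1,2$:

- $U_i'U_i=I_{R_i}$;
- the rows of $\mathcal S_{(i)}$ are orthogonal, with zero rows allowed;
- every nonzero entry of $U_i$ has square at least $\underline u$.

The case $\underline u=0$ is the estimator (3.3) of HLZ, and $\underline u>0$ is the threshold in their Assumption 5. A feasible column has at most $M=\min\{N,\lfloor1/\underline u\rfloor\}$ nonzero entries.

A *$\lambda$-solution* is a feasible point at which $Q_\lambda$ is within $1/T$ of its infimum. Solutions always exist and include all global minimizers.

**Assumption 2 (Sparsity and signal).** Let $1\le k\le M$ and $0\le g\le\alpha\le1$. The truth is feasible, and each column of $U_1^*,U_2^*$ has at most $k$ nonzero entries. For $i=1,2$ and $1\le l\le R_i$,
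$$
\sigma_1(\mathcal G^*_{(i)})\le\alpha,\qquad \sigma_l(\mathcal G^*_{(i)})-\sigma_{l+1}(\mathcal G^*_{(i)})\ge g,
$$
where $\sigma_{R_i+1}=0$. Also $\|G_l^*\|_F\ge g/\kappa$ for $l>p$.

Let $\Theta(k,\alpha,g)$ be the set of models satisfying both assumptions. When $g=0$, neither a gap nor a minimum signal is required.

## 3 Nonasymptotic error bounds

For real $m\in[1,M]$ put $h(m)=m\log(eN/m)/T$, and put $h(m)=h(M)$ for $m>M$. Define
$$
\mu=\frac{h(M)}{\sqrt M},\qquad \lambda_n=\alpha\sqrt{\frac{h(n)}n}+\mu .
$$
Without a threshold, $\mu=\sqrt N/T$. For a feasible point write $\Delta=\mathcal A-\mathcal A^*$, and let $\|\Delta\|_T^2=T^{-1}\sum_t\|\sum_{j<t}\Delta_jy_{t-j}\|_2^2$ be the prediction error.

### 3.1 Upper bounds

**Theorem 1 (Upper bound).** For each model in $\Theta(k,\alpha,g)$, the following hold with probability at least $1-1/N$.

(i) Suppose $\mu\sqrt k\le c$. For all $n\ge k$ with $h(n)\le1$ and all $\lambda\ge C\lambda_n$, every $\lambda$-solution satisfies
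$$
\|\Delta\|_F^2+\|\Delta\|_T^2\lesssim h(n)+\min\{\lambda\sqrt k,\ \lambda^2k/g^2\}.
$$

(ii) If $h(M)\le c$, every $0$-solution satisfies $\|\Delta\|_F^2\lesssim h(M)$.

**Remark 1.** HLZ require $T\gtrsim\underline u^{-2}k\log N$, which implies $h(M)\le c$. Under this weaker condition, $\mu\sqrt k\le c$ and $k\mu^2\le h(k)$. Hence if $g\asymp\alpha\asymp1$, the choice $\lambda=C\lambda_k$ gives squared error $O\{k\log(eN/k)/T\}$, in place of $O(k^2\log N/T)$.

The next benchmark is routine, and is included for comparison. From here on, $\alpha_0$ is a sufficiently small constant.

**Proposition 1 (Minimax rate).** Let $\underline u=0$, $R_1=R_2=R$, $k\ge2$, $N\ge Ck$ and $h(k)\le\alpha^2\le\alpha_0^2$. If $R\ge2$, let $g\le\alpha/(2R)$. On $\Theta(k,\alpha,g)$, least squares over loadings with $k$-sparse columns has squared error $O\{h(k)\}$ with probability at least $1-1/N$. Every estimator has squared error at least $ch(k)$, with probability at least $1/2$, under some model in the class.

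### 3.2 Lower bounds for every tuning

**Theorem 2 (One factor).** Let $R_1=R_2=1$, $k\ge2$, $M\ge Ck$ and $0<\alpha\le\alpha_0$. Suppose that
$$
\mathcal E:=\min\{\alpha^2,\ k\mu^2/\alpha^2\}\ge Ch(k).
$$
Then $\Theta(k,\alpha,\alpha)$ contains a model with $N(0,I_N)$ innovations under which, with probability at least $1-C/N$,
$$
\|\Delta\|_F^2\ge c\,\mathcal E\quad\text{for every }\lambda\ge0\text{ and every }\lambda\text{-solution}. \tag{3.1}
$$

**Theorem 3 (Several factors).** Let $\underline u=0$, $R_1=R_2=R\ge2$, $k\ge2$ and $N\ge Ck$. Let $\alpha\le\alpha_0$, $0<g\le\alpha/(2R)$ and $\mu\sqrt k\le\alpha g$. Suppose that, for some $n\in[k,N]$,
$$
\mathcal E:=\min\{g^2,\ h(n),\ \lambda_n^2k/g^2\}\ge Ch(k).
$$
Then $\Theta(k,\alpha,g)$ contains a model with $N(0,I_N)$ innovations under which (3.1) holds with probability at least $1-C/N$. All nonzero singular values of its unfoldings $\mathcal G^*_{(1)},\mathcal G^*_{(2)}$ lie in $[\alpha/2,\alpha]$.

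Both theorems hold for all orders $(p,r,s)$, even if $\omega^*$ is known. As (3.1) is simultaneous in $\lambda$, it covers cross-validation, information criteria and oracle choices.

### 3.3 Exact rates

Define the *best-tuned risk* $\mathfrak R(k,\alpha,g)$ as the infimum of those $x$ such that, under every model in $\Theta(k,\alpha,g)$, with probability at least $3/4$ some solution for some $\lambda\ge0$ has $\|\Delta\|_F^2\le x$. Each upper bound below holds for all solutions at one deterministic $\lambda$.

**Corollary 1 (One factor).** Let $R_1=R_2=1$, $k\ge2$ and $M\ge Ck$.

(i) If $\mu\sqrt k\le\alpha^2\le\alpha_0^2$, then $h(k)+\mathfrak R(k,\alpha,\alpha)\asymp h(k)+k\mu^2/\alpha^2$.

(ii) If $\mu\sqrt k\le\alpha_0^2$, then
$$
\sup_{0<\alpha\le\alpha_0}\mathfrak R(k,\alpha,\alpha)\asymp\mu\sqrt k=\frac{\sqrt{kM}\,\log(eN/M)}T .
$$

(iii) For fixed $\alpha\in(0,\alpha_0]$ and $h(k)\to0$, we have $\mathfrak R(k,\alpha,\alpha)\to0$ if and only if $\mu\sqrt k\to0$.

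Without a threshold, the rate in (ii) is the geometric mean of $k/T$ and the dense rate $N/T$. Part (iii) then requires $kN=o(T^2)$, so exponential dimension is out of reach even for $k=2$.

**Corollary 2 (Several factors).** Let $\underline u=0$, $R_1=R_2=R\ge2$, $k\ge2$ and $N\ge Ck$. If $\alpha\le\alpha_0$, $0\le g\le\alpha/(2R)$ and $\sqrt{kN}/T\le c\alpha^2$, then
$$
h(k)+\mathfrak R(k,\alpha,g)\asymp\max_{k\le n\le N}\min\big\{h(n),\ \lambda_n\sqrt k,\ \lambda_n^2k/g^2\big\}. \tag{3.2}
$$
For $g=0$ and $\alpha\asymp1$, this is the last entry of the table in Section 1.

Thus, without a gap and for $N\le\sqrt{kT}$, the penalty does not improve the worst-case order $N/T$ of unpenalized least squares.

**Remark 2.** The bound in Theorem 4 of HLZ does not involve the signal strength, which their assumptions allow to vary. It cannot hold uniformly over weak signals. Take rank one, $k=2$, $\underline u=1/M$, $N=M^2$, $T=M^3$ and $\alpha^2=\mu\sqrt2$, with $\Omega$ inside their local radius and $M\to\infty$. Their bound is $O(\log N/T)$, while Theorem 2 gives at least $c\sqrt M\log N/T$.

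Their additional bound on the core does not affect this, because all comparison points in our proof then have cores tending to zero. The discrepancy comes from their perturbation lemma for the loadings, which needs a factor $1/\sigma_1$ to be scale invariant.

**Remark 3.** Theorem 2 also holds for the product penalty $\|U_1\|_1\|U_2\|_1$, the form used by Wang et al. (2022). For unit vectors this product is at least $\|U_1\|_1+\|U_2\|_1-1$. Equality holds at the truth and at every comparison point in the proof, since these all have $U_2=e_1$.

## 4 Two least favorable examples

Let $\varepsilon_t\sim N(0,I_N)$ and let $\omega^*$ satisfy Assumption 1(iii). Choose unit vectors $w_1,\dots,w_{\max(R,2)}$, each with $\lfloor k/2\rfloor$ equal positive entries, on disjoint subsets of $\{R+1,\dots,\lfloor N/2\rfloor-1\}$.

**One factor.** Put $g=\alpha$ and
$$
U_1(\phi)=w_1\cos\phi+w_2\sin\phi,\qquad U_2(\phi)=e_1,\qquad H(\phi)=\alpha U_1(\phi)e_1'.
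$$

**Several factors.** Let $O(\phi)$ rotate the first two coordinates of $\mathbb R^R$ by $\phi$. Put $U_1(\phi)=(w_1,\dots,w_R)O(\phi)$, $U_2(\phi)=(e_1,\dots,e_R)O(\phi)$ and
$$
H(\phi)=U_1(\phi)\operatorname{diag}\{\alpha,\alpha-g,\dots,\alpha-(R-1)g\}\,U_2(\phi)'.
$$

In both cases, let $\theta(\phi)$ have these loadings, the roots of $\omega^*$, and slices $G_l=H(\phi)/\sqrt d$. For $\phi\in[\pi/12,\pi/6]$ every nonzero loading has square at least $1/(8k)\ge\underline u$, so $\theta(\phi)$ is feasible. The truth is $\theta^*=\theta(\pi/6)$, with $H^*=H(\pi/6)$.

Then $A_j^*=a_jH^*$ for geometrically decaying scalars $a_j$. Separation of the roots gives $\sum_ja_j^2\asymp1$. Since $(H^*)^2=0$, the stationary solution is
$$
y_t=\varepsilon_t+\sum_{j\ge1}a_jH^*\varepsilon_{t-j},
$$
and the model belongs to $\Theta(k,\alpha,g)$ for $\alpha\le\alpha_0$.

Two features drive the proofs. First, the coordinates $i>N/2$ are pure noise. Second, with $P(\theta)=\|U_1\|_1+\|U_2\|_1$, the point $\theta=\theta(\pi/6-x)$ satisfies
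$$
\|\Delta\|_F\lesssim gx,\qquad P(\theta)\le P(\theta^*)-c\sqrt k\,x\qquad(0\le x\le\pi/12). \tag{4.1}
$$
The first bound is immediate for one factor. For several factors it holds because the rotation commutes with $\alpha I_2$. The second holds because $\cos\phi+\sin\phi$ has derivative at least $1/3$ on $[\pi/12,\pi/6]$.

## 5 Conclusion and discussion

For strong, separated factors, the SLTR estimator is more accurate than its existing bound indicates. Its logarithmic dependence on $N$, however, relies on the threshold, and without a threshold its fast rate relies on the spectral gap. Proposition 1 shows that the estimation problem itself needs neither condition.

Our lower bounds concern global and nearly global minimizers. They leave open whether a well-initialized algorithm can stop at a more accurate stationary point. The exact rate for several factors under a positive threshold, and the dependence on growing ranks, also remain open.

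## Supplement

### S1 Notations and main lemmas

We use the following facts throughout:
$$
h\text{ is nondecreasing},\qquad h(m)/m\text{ is nonincreasing},\qquad 1/T\le h(m)\le2\mu\sqrt m .
$$
The last inequality follows from $\sqrt x\log(1/x)\le1$ on $(0,1]$. Put $\zeta=\sqrt h+h$, $\nu_m(u)=\|u\|_2+\|u\|_1/\sqrt m$ and $\varrho=(1+\bar\rho)/2$.

Let $J_i$ index the nonzero rows of $U_i^*$, so that $|J_i|\lesssim k$. For a feasible point define
$$
D=\|\Delta\|_F,\qquad b=\sum_{i=1}^2\|(U_i)_{J_i^c}\|_1,\qquad B=\sqrt k+b .
$$
Let $\tilde y_t=y_t\mathbb I_{\{t\ge1\}}$ and $\tilde\varepsilon_t=\varepsilon_t+\sum_{j\ge t}A_j^*y_{t-j}$. Put
$$
Z_j=\frac1T\sum_{t=1}^T\tilde\varepsilon_t\tilde y_{t-j}',\qquad \hat\Gamma_{ij}=\frac1T\sum_{t=1}^T\tilde y_{t-i}\tilde y_{t-j}',\qquad\Gamma_{ij}=\mathbb E\,y_{t-i}y_{t-j}'.
$$
With $\langle Z,\Delta\rangle=\sum_j\operatorname{tr}(Z_j'\Delta_j)$, the excess objective is
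$$
F(\theta):=Q_\lambda(\theta)-Q_\lambda(\theta^*)=\|\Delta\|_T^2-2\langle Z,\Delta\rangle+\lambda\{P(\theta)-P(\theta^*)\}.
$$
Every solution has $F\le\inf F+1/T\le1/T$. By Parseval's identity, $\|\Delta\|_\Gamma^2:=\sum_{i,j}\operatorname{tr}(\Delta_i\Gamma_{ij}\Delta_j')\asymp D^2$.

**Lemma S1 (Perturbation).** Every feasible point satisfies the following.

(a) $\|\Delta_j\|_F\lesssim\varrho^jD$ and $\|A_j\|_F\lesssim\varrho^j(\alpha+D)$.

(b) If $g>0$ and $D\le cg$, then $\|\mathcal G-\mathcal G^*\|_F\lesssim D$ after relabeling the fitted roots.

(c) $P(\theta)-P(\theta^*)\ge b-C\sqrt k\min(1,D/g)$.

**Lemma S2 (Bilinear forms).** With probability at least $1-1/N$, for all real $m\ge1$ and all $u,v$ with at most $2(R_1+R_2)M$ nonzero entries,
$$
\begin{aligned}
|u'Z_jv|&\lesssim j\,\zeta(m)\nu_m(u)\nu_m(v)&&(j\ge1),\\
|u'(\hat\Gamma_{ij}-\Gamma_{ij})v|&\lesssim(1+i+j)\,\zeta(m)\nu_m(u)\nu_m(v)&&(i,j\ge0).
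\end{aligned}
$$

We work on this event from now on.

**Lemma S3 (Curvature and deviation).** For every feasible point, all $m\in[1,\infty]$, and all $n\ge k$ with $h(n)\le1$:

(a) $\big|\|\Delta\|_T^2-\|\Delta\|_\Gamma^2\big|\lesssim\zeta(m)\{D^2+(B^2D^2+\alpha^2b^2)/m\}$.

(b) $|\langle Z,\Delta\rangle|\lesssim D\{\sqrt{h(n)}+\sqrt{\mu b}+\mu b\}+\alpha b\sqrt{h(n)/n}+h(k)$.

(c) $|\langle Z,\Delta\rangle|\lesssim\zeta(M)D$.

The next two lemmas concern the examples of Section 4. For $\delta>0$ write
$$
\eta=\delta^2+\lambda\sqrt k\,\delta/g.
$$

**Lemma S4 (Large penalties).** For every $C_0$ there are $c_1,C_1>0$ with the following property. If $\sqrt{h(k)}\le\delta\le c_1g$ and $\inf F\ge-C_0\eta$, then $\lambda\le C_1g\delta/\sqrt k$.

**Lemma S5 (Small penalties).** There are constants $K_0,c_0>0$ such that, if $h(k)\le\alpha^2\le\alpha_0^2$, the following hold for all $\lambda\ge0$ outside an event of probability $C/N$.

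(a) If $\underline u=0$, then for all $n\in[1,N]$,
$$
\inf F\le-ch(n)+C\lambda\sqrt n\min\{1,\sqrt{h(n)}/\alpha\}.
$$

(b) If $h(M)\ge K_0\alpha^2$ and some $\lambda$-solution has $D\le\alpha$, then $\lambda\ge c_0\mu$.

### S2 Proofs for Section 3

#### S2.1 Proof of Theorem 1

(i) Let $\lambda\ge K\lambda_n$ with $K$ large. We first bound $B$. The fitted values lie in the column space of $U_1$, so the loss is at least $T^{-1}\sum_t\|y_t\|_2^2-\operatorname{tr}(U_1'\hat\Gamma_{00}U_1)$. Compare the solution with the point that has the true loadings and a zero core. Lemma S2 with $m=B^2$ gives
$$
\lambda b\le\lambda P(\theta^*)+\operatorname{tr}(U_1'\hat\Gamma_{00}U_1)+1/T\lesssim\lambda\sqrt k+1+\mu B .
$$
For large $K$ this yields $b\lesssim\sqrt k+1/\lambda$, and so $\mu B\lesssim\mu\sqrt k+1/K$. We may therefore assume $\mu B\le\epsilon$ for a small constant $\epsilon$.

Take $m=\epsilon^2/\mu^2\ge B^2$ in Lemma S3(a). Since $h(m)\le2\epsilon$,
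$$
cD^2-C\mu b\le\|\Delta\|_T^2\le C(D^2+\mu b). \tag{S1}
$$
Combining $F\le1/T$ with (S1) and Lemmas S1(c) and S3(b), we get
$$
D^2+\lambda b\lesssim D\sqrt{h(n)}+D\sqrt{\mu b}+\lambda_nb+h(n)+\lambda\sqrt k\min(1,D/g).
$$
By Young's inequality, for large $K$,
$$
D^2+\lambda b\lesssim h(n)+\min\{\lambda\sqrt k,\lambda^2k/g^2\}.
$$
The prediction bound follows from (S1).

(ii) Lemma S3(a) with $m=\infty$ and Lemma S3(c) give $D^2\lesssim\zeta(M)D+1/T$. ∎

#### S2.2 Proof of Theorem 2

Use the one-factor example. Put $\delta^2=\epsilon^2\mathcal E$, where the small constant $\epsilon$ is chosen last. No constant in the estimates below depends on $\epsilon$. The hypothesis lets us assume $h(k)\le\delta^2$. This implies
$$
\alpha\sqrt{h(k)/k}\le\epsilon\mu,\qquad h(M)=\frac{\mu^2}{h(M)/M}\ge\frac{\mu^2}{h(k)/k}\ge\frac{\alpha^2}{\epsilon^2}.
$$

Suppose that some $\lambda$-solution has $D\le\delta$. Lemma S5(b) gives $\lambda\ge c_0\mu$. By Lemma S3(b) with $n=k$,
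$$
2|\langle Z,\Delta\rangle|\le C(\delta^2+\delta\sqrt{\mu b}+\epsilon\mu b)\le C'\delta^2+c_0\mu b .
$$
With Lemma S1(c), this shows that $F\ge-C\eta$ at the solution, and hence $\inf F\ge-C_0\eta$. Lemma S4 now gives $\lambda\le C_1\alpha\delta/\sqrt k\le C_1\epsilon\mu$. For small $\epsilon$ this contradicts $\lambda\ge c_0\mu$. ∎

#### S2.3 Proof of Theorem 3

Use the several-factor example. Again put $\delta^2=\epsilon^2\mathcal E\ge h(k)$, and suppose that a $\lambda$-solution has $D\le\delta$. The penalty need no longer dominate the noise outside the support. We show instead that deleting those rows barely changes the objective.

*Step 1: there is $m\ge k$ with $h(m)\lesssim\alpha^2$ and $b\lesssim\sqrt m\,\delta/\alpha$.*

Write $U_i=X_i+V_i$, where $X_i$ keeps the rows in $J_i$ and $V_i$ the others. By Lemma S1(b) and Weyl's inequality, $\sigma_R(\mathcal S_{(i)})\ge\alpha/4$. The rows of $\mathcal G_{(i)}$ outside $J_i$ have Frobenius norm $\|V_i\mathcal S_{(i)}\|_F\lesssim\delta$. Therefore
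$$
\|V_i\|_F\lesssim\delta/\alpha\le\epsilon. \tag{S2}
$$
If $h(N)<K_0\alpha^2$, take $m=N$.

Otherwise $\lambda\ge c_0\mu$ by Lemma S5(b). Take $\sqrt m=K\alpha^2/\mu$ for a large constant $K$. Then $m\ge k$ and $\alpha\sqrt{h(m)/m}\le\mu\sqrt{2/K}$. Also $h(m)\le2K\alpha^2\le1$ for small $\alpha_0$. From $F\le1/T$ and Lemmas S1(c) and S3(b),
$$
\lambda b\lesssim\delta\sqrt{h(m)}+\delta\sqrt{\mu b}+(\delta+K^{-1/2})\mu b+\delta^2+\lambda\sqrt k\,\delta/g .
$$
Absorb the terms containing $b$ into the left side, and use $\mu\sqrt k\le\alpha g$. This gives
$$
b\lesssim\alpha\delta/\mu+\sqrt k\,\delta/g\lesssim\alpha\delta/\mu\lesssim\sqrt m\,\delta/\alpha .
$$

*Step 2: $\inf F\ge-C_0\eta$.*

Put $W_i=V_i'V_i$. For $t\in\{0,1,2\}$ define
$$
U_i^{(t)}=X_iE_i(t)+tV_i,\qquad E_i(t)=\{(I-W_i)^{-1}(I-t^2W_i)\}^{1/2}.
$$
These matrices are orthonormal, because $X_i'X_i=I-W_i$ and $X_i'V_i=0$. Moreover $U_i^{(1)}=U_i$, and $\|E_i(t)-I\|_F\lesssim\delta^2/\alpha^2$ by (S2).

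Keep the fitted core and roots, and let $F(t_1,t_2)$ be the excess objective at the loadings $U_1^{(t_1)},U_2^{(t_2)}$. All nine points are feasible. Each has estimation error $O(\delta)$ and off-support mass at most $2b$. By Step 1 and Lemma S3(a), each has prediction error $O(\delta^2)$.

Consider the second difference of $F$ in $t_i$, with the other index fixed. It has three parts.

- The quadratic term contributes $O(\delta^2)$, by the preceding bound.
- The matrix $U_i^{(0)}-2U_i^{(1)}+U_i^{(2)}$ is supported on $J_i$ and has norm $O(\delta^2/\alpha^2)$. The columns of the other loading matrix have $\nu_m\lesssim1$. By Lemmas S1(a) and S2, the linear term contributes $O\{\zeta(m)\delta^2/\alpha\}=O(\delta^2)$.
- The penalty outside $J_i$ is linear in $t_i$ and cancels. On $J_i$ it contributes $O(\lambda\sqrt k\,\delta^2/\alpha^2)=O(\eta)$.

Every second difference is thus at most $C\eta$. Since $F(1,1)\le\inf F+1/T$,
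$$
\begin{aligned}
F(0,1)&\le2F(1,1)-F(2,1)+C\eta\le\inf F+C'\eta,\\
F(0,0)&\le2F(0,1)-F(0,2)+C\eta\le\inf F+C''\eta.
\end{aligned}
$$
At $(0,0)$ the off-support mass is zero. Lemmas S1(c) and S3(b), with $n=k$, give $F(0,0)\ge-C\eta$. This proves Step 2.

*Step 3: contradiction.*

Lemma S4 gives $\lambda\le C_1g\delta/\sqrt k\le C_1\epsilon\lambda_n$. In particular $\eta\lesssim\delta^2$, so
$$
\inf F\ge-C\epsilon^2h(n).
$$
If $\alpha\sqrt{h(n)/n}\ge\mu$, Lemma S5(a) at $n$ gives $\inf F\le-(c-C\epsilon)h(n)$. Otherwise $\lambda\le2C_1\epsilon\mu$, and the same lemma at $N$ gives $\inf F\le-(c-C\epsilon)h(N)$. Both are impossible for small $\epsilon$. ∎

#### S2.4 Proofs of the corollaries

*Corollary 1.* Apply Theorem 1(i) with $n=k$ and $\lambda=C\lambda_k$. The squared error is $O\{h(k)+k\mu^2/\alpha^2\}$, which is $O(\mu\sqrt k)$ when $\alpha^2\ge\mu\sqrt k$. When $\alpha^2\le\mu\sqrt k$, the error is $O\{h(k)+\lambda_k\sqrt k\}=O(\mu\sqrt k)$. This proves all the upper bounds.

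Theorem 2 gives the lower bound in (i) and the necessity in (iii). For (ii), apply it with $\alpha^2=\mu\sqrt k$. Its hypothesis holds because $\mu\sqrt k/h(k)\ge\sqrt{M/k}/\log(eM/k)$ and $M\ge Ck$. ∎

*Corollary 2.* Let $\psi(n)=\min\{\lambda_n\sqrt k,\lambda_n^2k/g^2\}$, which is continuous and nonincreasing. The hypotheses imply $\psi(k)\ge h(k)$, and they make $\lambda_k\sqrt k/\alpha^2$ as small as we wish.

If $\psi(N)\ge h(N)$, the right side of (3.2) is $h(N)$, and Theorem 1(ii) applies. Otherwise it equals $h(n)=\psi(n)$ at a crossing point $n$, and Theorem 1(i) applies with $\lambda=C\lambda_n$.

For the lower bound, fix $n$ and put $\bar g=\max\{g,(\lambda_n\sqrt k)^{1/2}\}$. Then $\bar g\le\alpha/(2R)$, $\mu\sqrt k\le\alpha\bar g$, and $\min\{\bar g^2,\lambda_n^2k/\bar g^2\}=\psi(n)$. Either $\min\{h(n),\psi(n)\}\le Ch(k)$, or Theorem 3 applies to $\Theta(k,\alpha,\bar g)\subset\Theta(k,\alpha,g)$. This proves (3.2).

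Finally let $g=0$ and $\alpha\asymp1$. If $N\le\sqrt{kT}$, then $\psi(N)\gtrsim h(N)=N/T$. Otherwise put $\ell=\log(eN/\sqrt{kT})$ and $n_1=\sqrt{kT/\ell}\in[k,N]$. Then
$$
h(n_1)\asymp\sqrt{k\ell/T},\qquad \psi(n_1)\asymp\sqrt{k\ell/T}+\sqrt{kN}/T.
$$
Monotonicity gives the upper bound in the table, and the choices $n=n_1$ and $n=N$ give the lower bound. ∎

#### S2.5 Proof of Proposition 1

The proof of Theorem 1(ii) uses the threshold only through the bound $M$ on the number of nonzero entries. Taking $M=k$ gives the upper bound.

For the lower bound, use the example of Section 4, with gap $\alpha/(2R)$ if $R\ge2$. Replace its first left singular vector by $\sqrt{1-\epsilon^2}\,e_{\lfloor N/2\rfloor}+\epsilon w$. Here $w$ ranges over $(k-1)$-sparse unit vectors on $\{i>N/2\}$ that are separated by a constant. The sparse Varshamov–Gilbert bound supplies such a set with log-cardinality at least $cTh(k)$.

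Two of these models satisfy $\|\mathcal A-\tilde{\mathcal A}\|_F^2\asymp\alpha^2\epsilon^2$. Given the whole path of the first $R$ series, they differ by a Gaussian mean shift. Their Kullback–Leibler divergence is therefore at most $T\|\mathcal A-\tilde{\mathcal A}\|_F^2/2$. Fano's inequality with $\alpha^2\epsilon^2=c'h(k)$ completes the proof. ∎

### S3 Proofs of the lemmas

#### S3.1 Proof of Lemma S1

(a) The sequence $(\Delta_{p+j})_{j\ge1}$ obeys a scalar recursion of order $2q$, whose characteristic roots are the fitted and true roots. The companion matrices with all roots of modulus at most $\bar\rho$ form a compact set. By Cauchy's formula on $|z|=\varrho$, their $j$th powers are uniformly $O(\varrho^j)$. This gives the first bound. The second follows from $\|A_j^*\|_F\lesssim\varrho^j\alpha$.

(b) We use Prony's annihilating filter. Write $A_{p+j}=\sum_{l=1}^qx_l^j\Xi_l$, where the $x_l$ are the roots. The matrix $\Xi_l$ is a slice of $\mathcal G$ for a real root, and is $(G\mp i\tilde G)/2$ for a conjugate pair with slices $G,\tilde G$. Thus $\|\Xi_l^*\|_F\gtrsim g$.

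Apply the polynomial $\prod_m(z-x_m)\prod_{m\ne l}(z-x_m^*)$, with $z$ the forward shift, to $(\Delta_{p+j})_{j\ge1}$. Only the term in $x_l^*$ survives, so
$$
\|\Xi_l^*\|_F\prod_m|x_l^*-x_m|\lesssim D .
$$
If $D\le cg$, each of the $q$ disjoint discs of radius $1/(3\kappa)$ about the true roots contains a fitted root, and hence exactly one. By conjugation symmetry, this matching pairs real roots with real roots and preserves the upper half-plane. After relabeling, $|x_l-x_l^*|\,\|\Xi_l^*\|_F\lesssim D$.

It follows that $\|\sum_lx_l^j(\Xi_l-\Xi_l^*)\|_F\lesssim D$ for $1\le j\le q$. The fitted roots are now separated and bounded away from zero, so the Vandermonde matrix $(x_l^j)$ has a bounded inverse. Together with $G_j-G_j^*=\Delta_j$ for $j\le p$, this proves (b).

(c) If $g=0$ or $D>cg$, use $P(\theta)\ge b$ and $P(\theta^*)\lesssim\sqrt k$. Otherwise, note that row-orthogonality makes the columns of $U_i$ left singular vectors of $\mathcal G_{(i)}$. By Wedin (1972), if a singular value is at least $g$ from zero and from the others, a perturbation of size $x\le g/4$ moves its singular vector by $O(x/g)$, up to sign. So (b) gives $\|U_i-U_i^*\|_F\lesssim D/g$, up to the order and signs of the columns. Hence $\|(U_i)_{J_i}\|_1\ge\|U_i^*\|_1-C\sqrt kD/g$. ∎

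#### S3.2 Proof of Lemma S2

The discretization is standard; compare Loh and Wainwright (2012) and Basu and Michailidis (2015).

For a unit vector $u$, the vectors $(u'\tilde y_{t-i})_{t=1}^T$ and $(u'\tilde\varepsilon_t)_{t=1}^T$ are images of $\xi=(\xi_t)_t$ under linear maps of bounded norm. This follows from the bound on the spectral density and from $\|u'(\tilde\varepsilon_t-\varepsilon_t)\|_{L^2}\lesssim\varrho^t$. For unit $u,v$, each of $u'Z_jv$ and $u'\hat\Gamma_{ij}v$ therefore equals $\xi'K\xi/T$, where $K$ has bounded operator norm and rank at most $T$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$
|\xi'K\xi-\mathbb E\,\xi'K\xi|\lesssim\|K\|_F\sqrt x+\|K\|_{\rm op}x
$$
with probability at least $1-2e^{-x}$. It extends to infinite $\xi$ by truncation. So each form is within $C(\sqrt{x/T}+x/T)$ of its mean. Also $|\mathbb E\,u'Z_jv|\lesssim1/T$ and $|u'(\mathbb E\hat\Gamma_{ij}-\Gamma_{ij})v|\lesssim(i+j)/T$.

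For an integer $m\le M$, take $1/4$-nets of the unit spheres on all supports of size $m$. They contain at most $\exp\{CTh(m)\}$ pairs. Choose $x=C'(1+i+j)Th(m)$, with $i=0$ for $Z_j$. Since $Th(m)\ge\log(eN)$, a union bound over $i,j,m$ proves the claim for $m$-sparse vectors with probability at least $1-1/N$.

Sort a general vector by absolute value and split it into blocks of size $m$. The Euclidean norms of the blocks sum to at most $\nu_m(u)$, so bilinearity gives the claim. For noninteger $m\le M$, round up. For $m>M$, split the vector into a bounded number of blocks of size $M$. ∎

#### S3.3 Proof of Lemma S3

(a) For $l\notin J_2$ we have $\Delta_je_l=A_jU_2U_2'e_l$. By Minkowski's inequality and Lemma S1(a),
$$
\Big(\sum_l\|\Delta_j'e_l\|_1^2\Big)^{1/2}\le\sum_l\|\Delta_je_l\|_2\lesssim\varrho^j\{\sqrt kD+(\alpha+D)b\}=\varrho^j(BD+\alpha b).
$$
Apply Lemma S2 to each row in $\sum_{i,j}\operatorname{tr}\{\Delta_i(\hat\Gamma_{ij}-\Gamma_{ij})\Delta_j'\}$. Then use the Cauchy–Schwarz inequality over rows, and sum over $i,j$.

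(b) Put $\chi=\sqrt{h(k)}+\sqrt{\mu b}+\mu b$. Suppose $u,v$ are as in Lemma S2, with $\ell_1$ norms $O(B)$ and Euclidean norms at most $x\in(0,1]$. We claim that
$$
|u'Z_jv|\lesssim j\{x\chi+h(k)\}. \tag{S3}
$$
Indeed, Lemma S2 with $m=B^2/x^2$ gives the bound $Cjx^2\zeta(m)$. If $b\le\sqrt k$, then $h(m)\le4h(k)/x^2$. If $b>\sqrt k$, then $h(m)\le4\mu b/x$. Either case gives (S3).

Take a singular value decomposition $A_j=\sum_l\sigma_lu_lv_l'$. It has a bounded number of nonzero terms, and their singular vectors have $\ell_1$ norm $O(B)$. If $D\ge\alpha$, apply (S3) with $x=1$ to $A_j$ and $A_j^*$ separately. This gives $|\langle Z,\Delta\rangle|\lesssim D\chi$.

If $D<\alpha$, let $\Pi_i=U_i^*U_i^{*\prime}$ and $\Pi_i^\perp=I-\Pi_i$, and write
$$
\Delta_j=\Pi_1\Delta_j+\Pi_1^\perp\Delta_j\Pi_2+\Pi_1^\perp A_j\Pi_2^\perp .
$$
The first two terms are sums of boundedly many outer products of a true loading with a vector $w$. These vectors satisfy $\|w\|_2\lesssim\varrho^jD$ and $\|w\|_1\lesssim\varrho^j(\sqrt kD+\alpha b)$. By Lemma S2 with $m=n$, their total contribution is $O\{D\sqrt{h(n)}+\alpha b\sqrt{h(n)/n}\}$.

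For the third term put $x_l=\max\{\|\Pi_1^\perp u_l\|_2,\|\Pi_2^\perp v_l\|_2\}$. We have $\sigma_l\Pi_1^\perp u_l=\Pi_1^\perp\Delta_jv_l$, and likewise on the other side, so $\sigma_lx_l\lesssim\varrho^jD$. Also $\sigma_l\lesssim\varrho^j$, and the projected vectors have $\ell_1$ norm $O(B)$. By (S3), this term contributes $O\{D\chi+h(k)\}$.

(c) Apply Lemma S2 to the singular vectors of each $\Delta_j$, and let $m\to\infty$. ∎

#### S3.4 Proof of Lemma S4

Evaluate $F$ at $\theta(\pi/6-K\delta/g)$, where $K\ge1$. This point is feasible if $Kc_1\le\pi/12$, and it has $b=0$. By (4.1) and Lemma S3 with $m=n=k$,
$$
-C_0\eta\le\inf F\le CK^2\delta^2-cK\lambda\sqrt k\,\delta/g .
$$
Choose $K$ with $cK\ge C_0+1$. Then $\lambda\sqrt k\,\delta/g\le(CK^2+C_0)\delta^2$. ∎

#### S3.5 Proof of Lemma S5

Let $u,v$ be the first columns of $U_1^*,U_2^*$, and put $f_t=\sum_{j<t}a_jv'y_{t-j}$. As $h(k)$ is small, Lemma S2 gives $\|f\|_2^2\asymp T$. The vector $f$ depends only on the first two innovation series. Hence the variables
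$$
z_i=\sum_{t=1}^T\varepsilon_{t,i}f_t\big/\|f\|_2,\qquad i>N/2,
$$
are independent and standard normal.

For an integer $m\le N/16$, define $t_m$ by $\mathbb P(|z_i|\ge t_m)=\sqrt{m/N}$. Then $t_m^2\gtrsim\log(eN/m)$. The number of exceedances of $t_m$ has mean at least $\sqrt{mN}/2\ge2m$. By Chernoff's bound, it is at least $m$ for all such $m$, except with probability $Ne^{-\sqrt N/16}\le C/N$.

Given $n\in[1,M]$, take $m=\lceil n/32\rceil$. Let $w$ have entries $\operatorname{sign}(z_i)/\sqrt m$ at $m$ of these exceedances, and zeros elsewhere. Then
$$
\|w\|_2=1,\qquad\|w\|_1\le\sqrt n,\qquad w'z\ge c_2\sqrt{Th(n)} .
$$
Put $\beta=c_2\sqrt{Th(n)}/\|f\|_2\asymp\sqrt{h(n)}$. Consider a fit $A_j=a_jH$ in which the rows $i>N/2$ of $H$ vanish. Adding $\beta wv'$ to $H$ changes the loss by
$$
\{\beta^2\|f\|_2^2-2\beta\|f\|_2\,w'z\}/T\le-c_2^2h(n). \tag{S4}
$$

(a) The matrix $H^*+\beta wv'$ has the same singular vectors as $H^*$, except that $u$ becomes $(\alpha u+\beta w)/\sqrt{\alpha^2+\beta^2}$. So $P$ increases by at most $\sqrt n\min(1,\beta/\alpha)$. Together with (S4), this proves (a).

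(b) Take $n=M$ and the matrix $H^*-\alpha uv'+\beta wv'$. Its loadings are the true ones with $w$ in place of $u$, and they respect the threshold because $m\le M$. Removing $\alpha uv'$ raises the loss by $O(\alpha^2)$, by Lemma S3 with $b=0$. Thus
$$
\inf F\le C\alpha^2-c_2^2h(M)+\lambda\sqrt M .
$$
By Lemma S3(c), a solution with $D\le\alpha$ has $F\ge-C\alpha\zeta(M)-C\lambda\sqrt k$. Since $k\le M$ and $1/T\le\alpha^2\le h(M)/K_0$, we obtain
$$
C\lambda\sqrt M\ge\big(c_2^2-CK_0^{-1/2}-C\alpha_0\big)h(M).
$$
For large $K_0$ and small $\alpha_0$, this gives $\lambda\ge c_0\mu$. ∎
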